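# A Short Convergence Proof for Over-the-Air Decentralized Federated Learning

Claude

*Autonomous unpublished manuscript*

**Abstract.** We revisit the convergence theorem of Shi, Zhou and Shi for decentralized stochastic gradient descent with gradient tracking and variance reduction (DSGT-VR) when the local models are averaged over the air. We give an elementary proof that consists of one splitting of the error and one induction, and cites no convergence result. It yields their optimality gap, with the printed coefficients, at every device and every iteration, with an explicit step-size and rate. The constant hidden in their step-size cannot be universal: counterexamples show that it must depend on the data heterogeneity and, under channel noise, on the number of devices. With a universal constant, the same induction gives the printed gap at all sufficiently large iterations.

## I. Introduction

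Federated learning (FL) trains one model on data that remain on many devices [2]. In decentralized FL, each device averages its model with those of its neighbors. Over-the-air computation (AirComp) lets the wireless channel form these averages [3], [4], at the price of fresh noise in every iterate. Shi, Zhou and Shi [1] combined AirComp with DSGT-VR and stated that every device converges linearly, up to a term proportional to the noise power.

The proof in [1] rests on the gradient tracking theorem of Qu and Li [5] and on the GT-SAGA analysis of Xin, Khan and Kar [6]. The latter couples the error of the network average with the consensus, table and tracking errors, and then bounds a spectral radius. Other approaches include a primal-dual analysis of SVRG variants [7] and a multi-step contraction for noisy links [8]. Short Lyapunov proofs for stochastic gradient tracking were recently given in [9], [10]. They also work with the network average and the disagreement, and they treat neither a gradient table nor channel noise.

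In this paper, we dispense with the network average. We split the error into two parts. The first follows plain decentralized SGD on shifted losses that share one minimizer, so it contracts at each device separately. The second sums to zero over the devices, so mixing keeps it small. The channel noise enters only the first part. An induction then compares both parts directly with the claimed bound. No Lyapunov function, spectral radius, or estimate of successive gradient differences is needed.

Several ingredients are known. Subtracting the local gradient from the tracker appears in [11], and the centered form used here appears in [9], [10]. The table recursion is standard for SAGA [12], [13]. Following an auxiliary sequence near the true iterates is the perturbed iterate idea of [14], and our induction is a relative of the positive-vector test used in [6]. The contribution is the particular splitting, the device-wise proof it permits, and the counterexamples.

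*Notations:* $\|\cdot\|$ is the Euclidean or spectral norm. A symbol without a device index denotes the stack $\mathbf a=(\mathbf a_1,\dots,\mathbf a_N)$, and $(\mathbf W\mathbf a)_i=\sum_jw_{ij}\mathbf a_j$.

## II. System Model and Problem Formulation

### A. System Model

There are $N\ge2$ devices, and device $i$ holds a data set $\mathcal D_i$. Together they minimize, over $\boldsymbol\theta\in\mathbb R^d$,

$$F(\boldsymbol\theta)=\frac1N\sum_{i=1}^Nf_i(\boldsymbol\theta),\qquad f_i=\frac1{|\mathcal D_i|}\sum_{j\in\mathcal D_i}f_{i,j}.\tag{1}$$

We write $\boldsymbol\theta^\natural$ for the minimizer, $M=\max_i|\mathcal D_i|$ and $m=\min_i|\mathcal D_i|$. The mixing matrix $\mathbf W$ is nonnegative, symmetric and doubly stochastic.

### B. Gradient Tracking and Variance Reduction

At iteration $t$, device $i$ draws $\xi=\xi_i^t$ uniformly from $\mathcal D_i$, independently of the past, and forms

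$$\mathbf g_i^t=\nabla f_{i,\xi}(\boldsymbol\theta_i^t)-\nabla f_{i,\xi}(\hat{\boldsymbol\theta}_{i,\xi}^t)+\frac1{|\mathcal D_i|}\sum_{j}\nabla f_{i,j}(\hat{\boldsymbol\theta}_{i,j}^t).\tag{2}$$

It then sets $\hat{\boldsymbol\theta}_{i,\xi}^{t+1}=\boldsymbol\theta_i^t$ and keeps its other table entries. The trackers travel over error-free links and obey

$$\mathbf d^{t+1}=\mathbf W\mathbf d^t+\mathbf Q(\mathbf g^{t+1}-\mathbf g^t).\tag{3}$$

Equation (6) of [1] has $\mathbf Q=\mathbf I$, while Algorithm 1 of [1] has $\mathbf Q=\mathbf W$. We cover both, taking the time indices from the former. As in [1], the initialization is $\boldsymbol\theta_i^0=\hat{\boldsymbol\theta}_{i,j}^0=\boldsymbol\theta^0$ and $\mathbf d_i^0=\mathbf g_i^0=\nabla f_i(\boldsymbol\theta^0)$.

### C. Communication Model

After precoding, superposition and decoding, the models become

$$\boldsymbol\theta^{t+1}=\mathbf W(\boldsymbol\theta^t-\alpha\mathbf d^t)+\tilde{\mathbf z}^t.\tag{4}$$

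Here $\tilde{\mathbf z}_i^t$ is the real part of a receiver noise of variance $\sigma^2$ per coordinate, divided by a scaling factor $\sqrt{p^t}$. In [1], the power budget is $P$, the channel gains exceed $\gamma$, and the transmitted models have norm at most $B$. Hence $p^t\ge\gamma^2P/B^2$.

## III. Convergence Analysis

We work under three assumptions.

**Assumption 1.** Each $f_i$ is $\mu$-strongly convex and $L$-smooth, and for all $\boldsymbol\theta$,

$$\frac1{|\mathcal D_i|}\sum_j\|\nabla f_{i,j}(\boldsymbol\theta)-\nabla f_{i,j}(\boldsymbol\theta^\natural)\|^2\le L^2\|\boldsymbol\theta-\boldsymbol\theta^\natural\|^2.\tag{5}$$

**Assumption 2.** $\beta=\|\mathbf W-\frac1N\mathbf 1\mathbf 1^\top\|<1$.

**Assumption 3.** Given the past and the samples of iteration $t$, the noise $\tilde{\mathbf z}_i^t$ has mean zero. Moreover, $\mathbb E\|\tilde{\mathbf z}_i^t\|^2\le\nu:=d\sigma^2B^2/(\gamma^2P)$.

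Condition (5) is not displayed in [1]. It is weaker than the $L$-smoothness of every $f_{i,j}$, which is a hypothesis of the result that [1] imports from [6]. Example 2 shows that it cannot be omitted. Assumption 3 is the only consequence of the bound $B$ that is used, in [1] or here.

Put

$$\kappa=\frac L\mu,\qquad R=\|\boldsymbol\theta^0-\boldsymbol\theta^\natural\|,\qquad\zeta^2=\frac1N\sum_i\|\nabla f_i(\boldsymbol\theta^\natural)\|^2.$$

Theorem 1 of [1] takes $\alpha=\min\{\mathcal O(\frac1{\mu M}),\mathcal O(\frac{m(1-\beta)^2}{ML\kappa^2})\}$ and asserts that, for some $\rho\in(0,1)$ and all $i$ and $t$,

$$\mathbb E[F(\boldsymbol\theta_i^t)]-F(\boldsymbol\theta^\natural)\le\frac{cL}2\rho^t+\frac{LN}{2(N-1)}\,\nu\sum_{\tau=1}^t\rho^{t-\tau}.\tag{6}$$

Since all devices start at $\boldsymbol\theta^0$, the constant of [1] equals $c=NR^2$.

**Theorem 1.** *Let Assumptions 1–3 hold, and let*

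$$0<\alpha\le\min\Big\{\frac1{2\mu M},\;C\,\frac{m(1-\beta)^2}{ML\kappa}\Big\},\qquad\rho=1-\alpha\mu.\tag{7}$$

*Put $C_0=\min\{\frac1{128},\frac{L\sqrt{R^2+\nu}}{8\zeta}\}$, with $C_0=\frac1{128}$ if $\zeta=0$.*

*(a) If $C=C_0N^{-3/2}$, then (6) holds for all $i$ and all $t\ge0$. When $\nu=0$, it suffices to take $C=C_0/3$.*

*(b) If $C=1/384$, then for all $i$ and all $t\ge0$,*

$$\mathbb E[F(\boldsymbol\theta_i^t)]-F(\boldsymbol\theta^\natural)\le\frac{LN}2\Big(\max\Big\{R,\frac{\zeta}{16L}\Big\}^2\rho^t+\nu\sum_{\tau=1}^t\rho^{t-\tau}\Big).\tag{8}$$

*If also $R^2+\nu>0$, then (6) holds with rate $1-\alpha\mu/N$ for all $i$ and all sufficiently large $t$.*

*Proof.* The argument is given in Appendix A. ∎

Part (a) is the theorem of [1] with the hidden constants and the rate made explicit. As in [6], the step-size involves $\kappa$ rather than $\kappa^2$, which only enlarges its range.

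If the $\mathcal O(\cdot)$ of [1] is instead read as hiding universal constants, the assertion for all $t$ is false, as Section IV shows. Part (b) covers that reading as far as large $t$ is concerned, and gives the bound (8) for every $t$. The one case in which (a) admits no step-size is $R=\nu=0<\zeta$. There the right side of (6) is zero, and (6) can fail however small $\alpha$ is.

## IV. Counterexamples

This section is not used in the proof of Theorem 1. Throughout, $d=1$, and $\mathbf Q$ may be either $\mathbf I$ or $\mathbf W$.

**Example 1 (the step-size must depend on $\zeta$).** Take $N=2$, $\sigma=0$, one sample per device, $w_{11}=3/4$, and

$$f_1(\theta)=\tfrac12(\theta-\zeta)^2,\qquad f_2(\theta)=\tfrac12(\theta+\zeta)^2,\qquad\theta^0=R.$$

Then $\mu=L=1$, $\beta=1/2$, $\theta^\natural=0$ and $\theta_1^1=(1-\alpha)R+\alpha\zeta/2$. At $t=1$, (6) requires $|\theta_1^1|\le\sqrt2R$. For $\alpha\le1$, this fails whenever $\alpha\zeta>3R$. For the step-sizes of Theorem 1(b), these deterministic iterates are bounded by (8), so the boundedness assumption of [1] does not exclude the example.

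The example also locates a gap in the proof in [1]. That proof contracts the consensus error at every step, but here this error is zero at $t=0$ and positive at $t=1$.

**Example 2 (the sample losses must be controlled).** Take $N=2$, $\sigma=0$, $w_{ij}=1/2$, $\theta^0=1$ and $0<\alpha\le1$. Give each device two samples, with gradients $\theta\pm K\sin\theta$. Then $f_i'(\theta)=\theta$ and $\zeta=0$ for every $K$. By (2), the iterate at $t=2$ has variance $\frac12\alpha^2K^2(\sin1-\sin(1-\alpha))^2$. This violates (6) for large $K$.

The dependence on $N$ is less apparent. Gradient tracking is known to be sensitive to eigenvalues of $\mathbf W$ near $-1$ [10], [15]. We produce a similar effect on a graph that has no such eigenvalue but is bipartite in a large neighborhood of one device.

**Proposition 1 (the step-size must depend on $N$).** *Let the $\tilde z_i^t$ be independent standard Gaussians, with $\nu=1$. For every $\alpha_0>0$, there is a network with $\beta\le\sqrt5/3$ and the following property. For each $\alpha\ge\alpha_0$, there are losses with $\mu=\frac12$, $L=\frac32$, $m=M=1$ and $R=\zeta=0$ such that, at some device and iteration, (6) fails for all $\rho\in(0,1)$.*

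*Proof.* The construction is given in Appendix B. ∎

We do not claim that the power $N^{-3/2}$ in Theorem 1(a) is the best possible.

## V. Conclusions

We proved the optimality gap of AirComp-based DSGT-VR by one induction, after separating a part of the error that contracts at each device from a part that sums to zero. The printed coefficients hold at all iterations under an explicit step-size. The dependence of that step-size on heterogeneity and network size cannot be removed.

## Appendix A: Proof of Theorem 1

Fix $n\in\{2,N\}$ and $r_0\ge R$ such that

$$128\,n^{3/2}C\le1,\qquad8\,n^{3/2}C\zeta\le L\sqrt{r_0^2+\nu}.\tag{9}$$

Define $r_t\ge0$ by $r_{t+1}^2=\rho r_t^2+\nu$, so that $r_t^2=r_0^2\rho^t+\nu\sum_{\tau=1}^t\rho^{t-\tau}$. With $\mathbf x_i^t=\boldsymbol\theta_i^t-\boldsymbol\theta^\natural$, we shall prove

$$\mathbb E\|\mathbf x_i^t\|^2\le\frac N{n-1}\,r_t^2\qquad\text{for all }i,t.\tag{10}$$

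For a random stack $\mathbf a$, define two norms by

$$\|\mathbf a\|_{\rm av}^2=\frac1N\sum_i\mathbb E\|\mathbf a_i\|^2,\qquad\|\mathbf a\|_*^2=\max\Big\{\|\mathbf a\|_{\rm av}^2,\ \frac nN\max_i\mathbb E\|\mathbf a_i\|^2\Big\}.$$

Then $\|\mathbf a\|_{\rm av}\le\|\mathbf a\|_*\le\sqrt n\,\|\mathbf a\|_{\rm av}$. By Jensen's inequality, $\mathbf W$ increases neither norm. If $\sum_i\mathbf a_i=\mathbf 0$, then $\|\mathbf W\mathbf a\|_{\rm av}\le\beta\|\mathbf a\|_{\rm av}$.

**The splitting.** Let $\mathbf u_i^t=\mathbf g_i^t-\nabla f_i(\boldsymbol\theta^\natural)$ and $\mathbf y^t=\mathbf d^t-\mathbf u^t$. By (3) and (4), we have $\mathbf x^t=\mathbf v^t+\mathbf e^t$, where

$$\begin{aligned}
\mathbf v^{t+1}&=\mathbf W(\mathbf v^t-\alpha\mathbf u^t)+\tilde{\mathbf z}^t,&\mathbf v^0&=\mathbf x^0,\\
\mathbf e^{t+1}&=\mathbf W(\mathbf e^t-\alpha\mathbf y^t),&\mathbf e^0&=\mathbf 0,\\
\mathbf y^{t+1}&=\mathbf W\mathbf y^t+(\mathbf W-\mathbf I)\mathbf u^{s},&\mathbf y_i^0&=\nabla f_i(\boldsymbol\theta^\natural).
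\end{aligned}\tag{11}$$

Here $s=t$ if $\mathbf Q=\mathbf I$, and $s=t+1$ if $\mathbf Q=\mathbf W$. Since $\nabla F(\boldsymbol\theta^\natural)=\mathbf 0$, both $\mathbf y^t$ and $\mathbf e^t$ sum to zero over the devices for all $t$.

**Estimates at one device.** Let $\mathbb E_t$ condition on everything before the samples of iteration $t$, which determines $\mathbf v^t$ and $\mathbf e^t$. Put $\ell=L\sqrt{M/m}$ and, with $\xi=\xi_i^t$,

$$\mathbf a_i^t=\nabla f_{i,\xi}(\boldsymbol\theta_i^t)-\nabla f_{i,\xi}(\boldsymbol\theta^\natural),\qquad\mathbf b_i^t=\nabla f_{i,\xi}(\hat{\boldsymbol\theta}_{i,\xi}^t)-\nabla f_{i,\xi}(\boldsymbol\theta^\natural).$$

By (2), $\mathbf u^t=\mathbf a^t-(\mathbf b^t-\mathbb E_t\mathbf b^t)$, and centering does not increase a second moment. Each table entry is refreshed with probability $1/|\mathcal D_i|$, so

$$\mathbb E\|\mathbf b_i^{t+1}\|^2=\Big(1-\frac1{|\mathcal D_i|}\Big)\mathbb E\|\mathbf b_i^t\|^2+\frac1{|\mathcal D_i|}\mathbb E\|\mathbf a_i^t\|^2.$$

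With (5), these two facts give

$$\|\mathbf u^t\|_*\le\ell\|\mathbf x^t\|_*+\|\mathbf b^t\|_*,\qquad\|\mathbf b^{t+1}\|_*^2\le\Big(1-\frac1M\Big)\|\mathbf b^t\|_*^2+\frac{\ell^2}M\|\mathbf x^t\|_*^2.\tag{12}$$

Next, $\mathbb E_t\mathbf u_i^t=\nabla f_i(\boldsymbol\theta^\natural+\mathbf v_i^t+\mathbf e_i^t)-\nabla f_i(\boldsymbol\theta^\natural)$. Strong convexity, smoothness and Young's inequality yield

$$\langle\mathbf v_i^t,\mathbb E_t\mathbf u_i^t\rangle\ge\mu\|\mathbf v_i^t\|^2-L\|\mathbf v_i^t\|\|\mathbf e_i^t\|\ge\tfrac34\mu\|\mathbf v_i^t\|^2-L\kappa\|\mathbf e_i^t\|^2.$$

Expanding $\mathbb E\|\mathbf v_i^t-\alpha\mathbf u_i^t\|^2$, applying $\mathbf W$, and using Assumption 3, we obtain

$$\|\mathbf v^{t+1}\|_*^2\le\big(1-\tfrac32\alpha\mu\big)\|\mathbf v^t\|_*^2+2\alpha L\kappa\|\mathbf e^t\|_*^2+\alpha^2\|\mathbf u^t\|_*^2+\nu.\tag{13}$$

**The induction.** Put $\delta=1-\beta$ and $\varepsilon=1/(2\kappa n^{3/2})$. By (7), $\alpha\ell^2\le C\delta^2\mu$. Since $\mu\le L\le\ell$, (9) gives

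$$16\alpha\ell^2\le\mu/8,\qquad16\alpha\ell\le\delta^2\varepsilon/4,\qquad\rho\ge1-\delta/2.$$

As $r_{t+1}\ge\sqrt\rho\,r_t$ and $\beta\le(1-\delta/2)^2$, we also have

$$\beta r_t\le(1-\delta/2)\,r_{t+1},\qquad\max\{r_t,r_{t+1}\}\le2r_{t+2}.$$

We claim that for every $t$,

$$\|\mathbf v^t\|_*\le r_t,\quad\|\mathbf b^t\|_*\le2\ell r_t,\quad\|\mathbf e^t\|_{\rm av}\le\varepsilon r_t,\quad\alpha\|\mathbf y^t\|_{\rm av}\le\frac{\delta\varepsilon}2r_{t+1}.\tag{14}$$

At $t=0$, the first three bounds follow from $r_0\ge R$, (5) and $\mathbf e^0=\mathbf 0$. The fourth follows from (9), because $\alpha\|\mathbf y^0\|_{\rm av}=\alpha\zeta\le C\delta\zeta/(L\kappa)$ and $r_1\ge\frac12\sqrt{r_0^2+\nu}$.

Whenever the first three bounds hold, (12) and $(1+\frac1{2n})^2\le\frac n{n-1}\le2$ give

$$\|\mathbf e^t\|_*\le\frac{r_t}{2\kappa n},\qquad\|\mathbf x^t\|_*^2\le\frac n{n-1}r_t^2,\qquad\|\mathbf u^t\|_*\le4\ell r_t.\tag{15}$$

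Assume (14) at time $t$. Substituting into (11)–(13), we get in turn

$$\begin{aligned}
\|\mathbf v^{t+1}\|_*^2&\le\big(1-\tfrac32\alpha\mu+\tfrac18\alpha\mu+\tfrac18\alpha\mu\big)r_t^2+\nu\le r_{t+1}^2,\\
\|\mathbf b^{t+1}\|_*^2&\le4\ell^2\big(1-\tfrac1{2M}\big)r_t^2\le4\ell^2\rho\,r_t^2\le4\ell^2r_{t+1}^2,\\
\|\mathbf e^{t+1}\|_{\rm av}&\le\varepsilon\beta r_t+\tfrac{\delta\varepsilon}2r_{t+1}\le\varepsilon r_{t+1},\\
\alpha\|\mathbf y^{t+1}\|_{\rm av}&\le\tfrac{\delta\varepsilon}2\beta r_{t+1}+8\alpha\ell r_s\le\Big(\tfrac{\delta\varepsilon}2\big(1-\tfrac\delta2\big)+16\alpha\ell\Big)r_{t+2}\le\tfrac{\delta\varepsilon}2r_{t+2}.
\end{aligned}$$

If $s=t+1$, the last line uses (15) at time $t+1$, which the first three lines supply. This proves (14). The middle bound in (15) now gives (10).

**The optimality gap.** By smoothness, $\mathbb E[F(\boldsymbol\theta_i^t)]-F(\boldsymbol\theta^\natural)\le\frac L2\mathbb E\|\mathbf x_i^t\|^2$. Each of the following choices satisfies (9).

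For (a), take $r_0=R$ and $n=N$, or $n=2$ for the assertion with $\nu=0$. Then (10) gives (6), since $\frac N{n-1}R^2\le c$.

For (b), take $r_0=\max\{R,\zeta/(16L)\}$ and $n=2$. Then (10) gives (8). If $\nu>0$, the right side of (8) tends to $LN\nu/(2\alpha\mu)$, while that of (6) with rate $1-\alpha\mu/N$ tends to $\frac N{N-1}$ times this value. If $\nu=0<R$, the right side of (8) decays at a strictly faster rate than that of (6). In both cases (6) holds for all large $t$. ∎

## Appendix B: Proof of Proposition 1

We use one result of Lubotzky, Phillips and Sarnak [16]. There are connected 6-regular graphs of arbitrarily large girth whose adjacency eigenvalues, other than 6, have modulus at most $2\sqrt5$. Fix $T\ge3$ and such a graph of girth greater than $4T$. Let $\mathbf W$ be its adjacency matrix divided by 6, so that $\beta\le\sqrt5/3$, and fix a device $o$.

Put $\theta^0=0$, $\eta=1/(4T)$ and

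$$f_j'(\theta)=\theta+\tfrac12s_j\min\{|\theta|,\eta\},$$

with signs $s_j=\pm1$ to be chosen. These losses have the stated parameters, and $\theta^\natural=0$.

We have $\mathbb E\mathbf g^t=\mathbb E\boldsymbol\theta^t+\mathbf q^t$, where $q_j^t=\frac12s_j\mathbb E\min\{|\theta_j^t|,\eta\}$ and $\mathbf q^0=\mathbf 0$. For $t\ge1$, the Gaussian noise gives $\Pr(|\theta_j^t|<\eta)\le\eta$. Therefore

$$|q_j^t-\eta s_j/2|\le\eta^2/2.\tag{16}$$

Taking expectations in (3) and (4) gives a linear time-invariant system with input $\mathbf q^t$ and zero initial state. Thus

$$\mathbb E\boldsymbol\theta^t=\sum_{k=1}^{t-1}K_k(\mathbf W)\,\mathbf q^{t-k},$$

where the polynomial $K_k$ has degree at most $2k$ and does not depend on the signs. Let $S_t=\sum_{k=1}^{t-1}K_k$. Let $G$ be the largest $\ell_1$-norm of row $o$ of $S_t(\mathbf W)$ over $1\le t\le T$, attained at $t_*$. Choose the $s_j$ to be the signs of that row.

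For $k<T$, row $o$ of $K_k(\mathbf W)=S_{k+1}(\mathbf W)-S_k(\mathbf W)$ has $\ell_1$-norm at most $2G$. By (16),

$$\mathbb E\theta_o^{t_*}\ge\frac\eta2G-TG\eta^2=\frac G{16T}.\tag{17}$$

It remains to bound $G$ from below. Let $\psi_j=(-1)^{\operatorname{dist}(o,j)}$. By the girth condition, a walk of length $k\le2T$ from $o$ ends at a distance with the parity of $k$. Hence $(\mathbf W^k\boldsymbol\psi)_o=(-1)^k$, and so $G\ge|\phi_t|$ for $t\le T$, where $\phi_t=S_t(-1)$.

The sequence $\phi_t$ is the response of the scalar system with $W=-1$, $Q=\pm1$ and $q^t=1$ for $t\ge1$. Eliminating the tracker gives $\phi_1=0$, $\phi_2=\alpha Q$ and

$$\phi_{t+2}+2\phi_{t+1}+\phi_t=\alpha Q(\phi_{t+1}-\phi_t),\qquad t\ge1.$$

Let $\lambda,\lambda'$ be the characteristic roots, with $|\lambda|\ge|\lambda'|$. Their product is $1+\alpha$ if $Q=1$, and their sum is $-(2+\alpha)$ if $Q=-1$. In both cases $|\lambda|\ge\sqrt{1+\alpha}$. From $\phi_T-\lambda'\phi_{T-1}=\alpha Q\lambda^{T-2}$ we get $2|\lambda|G\ge\alpha|\lambda|^{T-2}$, and hence

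$$G\ge\frac{\alpha_0}2(1+\alpha_0)^{(T-3)/2}.$$

By strong convexity and (17), the left side of (6) at device $o$ and iteration $t_*$ is at least $\frac14\big(\frac G{16T}\big)^2$, which grows exponentially in $T$. The right side is at most $3T/2$ for every $\rho\in(0,1)$. Taking $T$ large in terms of $\alpha_0$ proves the proposition. ∎
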